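# Lower bounds for size-constrained 2-clustering in the plane with Manhattan and nearby distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertoni, Goldwurm, Lin and Pini compute optimal 2-clusterings of $n$ points in the plane under $\ell_1$-norm, for all cluster sizes, by evaluating $O(n^3)$ candidate bipartitions. We study how far this can be improved. For algorithms that select their candidates by polynomial sign tests on a fixed number $s\ge3$ of points, we prove that $\Theta(n^2)$ candidates are necessary and sufficient under $\ell_1$-norm. In contrast, $\Omega(n^3)$ are necessary under every rational polygonal norm whose unit ball is not a parallelogram. For unrestricted algorithms we give two reductions. Under $\ell_1$-norm the problem is at least as hard as $(\min,+)$-convolution and, up to a logarithmic factor, as detecting 4-term progressions in a subset of $\{0,\dots,n\}$. Moreover, an exponent $3-\varepsilon$ valid for all rational polygonal norms close to $\ell_1$ would speed up hyperclique detection by a fraction of the exponent that does not depend on the uniformity.

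**Keywords:** clustering, cluster size constraints, Manhattan distance, polygonal norms, lower bounds.

## 1 Introduction

In distance clustering a set of points is split into groups so as to minimize the total distance of the points from the centres of their groups. When the group sizes are prescribed, a point need not belong to the nearest centre. Exact algorithms then rely on separation properties, which confine the optimal solutions to a polynomial family of partitions [6].

For two clusters in the plane under $\ell_1$-norm, Bertoni, Goldwurm, Lin and Pini [5] follow this approach and solve the *full* problem, which asks for all cluster sizes at once, in $O(n^3\log n)$ time. A single size can be handled in $O(n^2\log n)$ time [15]. The authors of [5] leave open what happens under other norms. We know of no earlier lower bound of the form $n^{1+\Omega(1)}$ for the full problem under a polygonal norm.

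Here we first consider *enumerative* algorithms. Such an algorithm may perform any finite number of algebraic tests, each on a bounded number of points, and must then list candidates that include an optimal solution of every size. The procedure of [5] is of this kind. We prove an unconditional dichotomy for rational polygonal norms (Theorems 1 and 2). If the unit ball is a parallelogram, the shortest possible list has length $\Theta(n^2)$. In every other case it has length $\Omega(n^3)$. So the enumeration of [5] can be shortened by a factor of order $n$ and no more, and a subcubic list exists only for linear images of the Manhattan norm.

We then turn to unrestricted algorithms. Under $\ell_1$-norm the full problem encodes $(\min,+)$-convolution and the detection of 4-term arithmetic progressions (Theorem 3). Under suitable polygonal norms arbitrarily close to $\ell_1$ it encodes hyperclique detection, with an arbitrarily small loss in the exponent (Theorem 4). Consequently, unless hypercliques admit a saving independent of their uniformity, no exponent below 3 holds for all these norms, and no exponent below 2 holds for a single size.

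We state these two results as reductions, because the classical hypotheses on $(\min,+)$-convolution [4] and on hypercliques and progressions [3, 9, 13] have recently been refuted. The new algorithms find $t$-cliques in $h$-uniform hypergraphs in time about $N^{(1-\varepsilon_h)t}$, where $\varepsilon_h$ depends on $h$ [7]. To our knowledge, no saving independent of $h$ is known. Such a saving would follow from a failure of the Orthogonal Vectors conjecture [1].

All our lower bounds come from one construction, which makes the weight of a clustering equal to a difference of prescribed convex functions. When their quadratic parts cancel on a subspace, very many bipartitions tie. Some ingredients have precedents. Inputs that are generic for all tests of bounded arity, yet close to many different outcomes, are used by Erickson [11]. Convolution hardness for finding compact subsets of given size appears in [8]. Digit encodings without carries are standard [2]. The intermediate problem of Lemma 3 is a version for parabolas of GeomBase [14] and of its extension to many lines [12].

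## 2 Problem definition

A *rational polygonal norm* on $\mathbb R^2$ has the form $\|z\|=\max_{\ell\in\mathcal L}\ell(z)$, where $\mathcal L=-\mathcal L$ is the vertex set of a convex polygon of linear forms with rational coefficients. Each $\ell\in\mathcal L$ is the only maximizer on some open cone. An *edge form* is the difference of two adjacent elements of $\mathcal L$. The Manhattan norm has $\mathcal L=\{\pm x\pm y\}$. Every norm with $|\mathcal L|=4$ is a linear image of it. The norm is always fixed, and constants may depend on it.

The *weight* of a cluster $A$ is $W(A)=\min_\alpha\sum_{p\in A}\|p-\alpha\|$, and any minimizer is a *centroid* of $A$. A bipartition $\{A,B\}$ has weight $W(A)+W(B)$.

**Definition 1 (Full problem).** *Given $n$ points in $\mathbb R^2$, find for every $i=1,\dots,\lfloor n/2\rfloor$ a bipartition $\{A,B\}$ with $|A|=i$ of minimum weight, together with its weight $W[i]$.*

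**Definition 2 (Enumerative algorithm).** *An enumerative algorithm of arity $s$ is, for each $n$, a finite decision tree. Each internal node branches on the sign of a real polynomial in the coordinates of at most $s$ input points. Each leaf holds a list of bipartitions of $\{1,\dots,n\}$. For every input, the list reached must contain an optimal solution of each size. The cost is the maximum length of a list.*

Tests are free of charge in this model. The candidates of [5] depend only on the orders of the points along four directions, so that procedure has arity 2 and cost $O(n^3)$.

Running times refer to a word RAM with $O(\log n)$-bit words and integer coordinates bounded by $n^{O(1)}$. Our reductions use only the weights $W[i]$.

**Definition 3 ($(t,h)$-Hyperclique).** *Given the adjacency table of an $h$-uniform hypergraph with $t$ parts of $N$ vertices each, decide whether one can choose a vertex in each part so that any $h$ chosen vertices form an edge.*

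## 3 A simulation result

In this section we describe point sets whose optimal weights have an explicit expression.

A *scheme* consists of a form $\ell_0\in\mathcal L$, a list $\ell_1,\dots,\ell_m\in\mathcal L\setminus\{\ell_0\}$ with repetitions allowed, and two linearly independent edge forms $e_1,e_2$. It determines vectors $a,b\in\mathbb Q^m$ by
$$\ell_j=a_je_1+b_je_2\qquad(1\le j\le m).$$
Constants may also depend on the scheme.

Choose rational vectors $u_0,\dots,u_m$ such that $\ell_j$ is the only maximizer at $u_j$, scaled so that $(\ell_j-\ell_0)(u_j)=1$ for $j\ge1$. If $e_r=\ell-\ell'$, let $v_r$ be the vertex of the unit ball where $\ell=\ell'=1$. For either sign,
$$\|z\|\ \ge\ \pm\tfrac12(\ell+\ell')(z)+\tfrac12|e_r(z)|,\tag{1}$$
with equality on an open cone containing $\pm v_r$.

Let $R$ be a positive multiple of the denominators of all $a_j,b_j$. Let $R'=O(R)$ be an integer such that
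$$R'\big(|e_1(z)|+|e_2(z)|\big)\ge 8mR\,\|z\|\quad\text{for all }z.\tag{2}$$
For an integer $Z\ge1$ and a large integer constant $c$, put $H_1=cZ$, $H_2=cH_1$ and $H_3=cnH_2$. A *configuration* is a multiset of $n$ points, where each point $p$ is the sum of a *site* and an *offset* $\delta_p$ with $\|\delta_p\|\le Z$. It consists of:

- for $r=1,2$, the *anchors of type $r$*: $R'$ points with site $H_1v_r$ and $R'$ with site $-H_1v_r$;
- for $j=1,\dots,m$, the *group $j$*: $2R$ points with site $H_2u_j$;
- at least $5n_1$ *far* points with site $o=-H_3u_0$, where $n_1=4R'+2mR$.

Anchors and group points are called *near*. The *value* of an anchor of type $r$ is $e_r(\delta_p)$. The value of a point of group $j$ is $(\ell_j-\ell_0)(\delta_p)$.

Let $T_j(i)$ be the sum of the $R+i$ smallest values in group $j$. Let $F_r(i)$ be the sum of the $i$ smallest values of anchors of type $r$, interpolated linearly between integers. Set
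$$C_1(z)=F_1\Big(R'+R\sum_j a_j+z\Big),\qquad C_2(z)=F_2\Big(R'+R\sum_j b_j+z\Big),$$
and for $w\in\{-R,\dots,R\}^m$ define
$$\Psi(w)=\sum_{j=1}^m T_j(w_j)-C_1(a\cdot w)-C_2(b\cdot w).$$

**Lemma 1 (Simulation Lemma).** *If $c$ is large enough, then for every configuration there is a function $\kappa$ such that, for all integers $|k|\le mR$,*
$$W[4R'+mR+k]=\kappa(k)+\min\Big\{\Psi(w):\sum_j w_j=k\Big\}.$$
*The optimal solutions of this size are exactly those whose smaller cluster consists of all anchors and, for some minimizer $w$, of $R+w_j$ points of smallest value in each group $j$. If all far offsets are zero, then $\kappa$ is affine and can be computed in $O(n)$ time.*

*Proof.* The constants hidden in this proof do not depend on $c$. Let $\{A,B\}$ be a bipartition with $|A|=4R'+mR+k$. Then $4R'\le|A|\le n_1$.

*The larger cluster.* $B$ has at least $4n_1$ far points and at most $n_1$ near points. Moving its centre from $o$ to $\beta$ increases each far distance by at least $\|\beta-o\|-2Z$, and decreases each near distance by at most $\|\beta-o\|$. Hence every centroid $\beta$ of $B$ satisfies $\|\beta-o\|\le3Z$.

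If $A$ has no far point, the centres $0$ and $o$ give weight at most $(n_1-|A|)\|o\|+O(nH_2)$. Otherwise $B$ has at least $n_1-|A|+1$ near points, so $W(B)\ge(n_1-|A|+1)\|o\|-O(nH_2)$. Thus an optimal $A$ has no far point, and we assume this from now on.

For near $p$ and $\|\beta-o\|\le 3Z$ we have $\|p-\beta\|=\ell_0(p-\beta)$. Therefore
$$W(B)=\kappa_1(k)-\sum_{p\in A}\ell_0(p),\tag{3}$$
where $\kappa_1$ depends on $A$ only through $k$.

*The smaller cluster.* Sum (1) over the anchors with $z=p-\alpha$. The terms linear in $\alpha$ cancel between opposite sites, and we get
$$\sum_{p\text{ anchor}}\|p-\alpha\|\ \ge\ \kappa_2+\Phi(\alpha),\qquad \Phi(\alpha)=\frac12\sum_{r=1}^2\ \sum_{p\text{ of type }r}|e_r(\delta_p)-e_r(\alpha)|.$$
Here $\kappa_2$ is independent of $\alpha$, and equality holds when $\|\alpha\|=O(Z)$. By (2),
$$\Phi(\alpha)-\Phi(0)\ge 8mR\|\alpha\|-O(RZ).\tag{4}$$
The set $A$ misses at most $2mR$ anchors and contains at most $2mR$ group points. So $\sum_{p\in A}\|p-\alpha\|$ differs from the sum over the anchors by a $4mR$-Lipschitz function of $\alpha$. By (4), every centroid $\alpha$ of $A$ has $\|\alpha\|=O(Z)$.

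For such $\alpha$, the quantity $\|p-\alpha\|-\ell_0(p)$ is $O(H_1)$ for an anchor. For a point of group $j$ it equals
$$H_2+(\ell_j-\ell_0)(\delta_p)-\ell_j(\alpha).\tag{5}$$
If $A$ misses an anchor then it contains a group point, and by (3) exchanging the two lowers the weight, as in the Swapping Lemma of [5]. Hence an optimal $A$ contains all anchors.

*The weight.* Let $A$ consist of all anchors and $R+w_j$ points of each group $j$. By (3) and (5), up to a function of $k$, the weight of $\{A,B\}$ is the sum of the values of these group points plus
$$\min_\alpha\Big(\Phi(\alpha)-\sum_j(R+w_j)\ell_j(\alpha)\Big).\tag{6}$$
The minimum can be taken over the whole plane, since by (4) it is attained at $\|\alpha\|=O(Z)$.

In the coordinates $e_1(\alpha),e_2(\alpha)$, problem (6) splits into two problems on the line. If $\xi_1,\dots,\xi_{2R'}$ are the values of type $r$ and $|\sigma|\le R'$, then
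$$\min_z\Big(\frac12\sum_i|\xi_i-z|-\sigma z\Big)=\frac12\sum_i\xi_i-F_r(R'+\sigma).$$
Indeed, for integer $\sigma$ a minimizer separates the $R'+\sigma$ smallest values from the others. Between consecutive integers a fixed $\xi_i$ is a minimizer, so both sides are affine there.

We apply this with $\sigma=\sum_j(R+w_j)a_j$ and $\sigma=\sum_j(R+w_j)b_j$. Both have absolute value at most $R'/4$, as one sees by applying (2) to the basis dual to $e_1,e_2$. Thus (6) equals a constant minus $C_1(a\cdot w)+C_2(b\cdot w)$. For given $w$, the best choice in each group is a set of points of smallest value, which contributes $T_j(w_j)$.

Finally, if the far offsets vanish then $\beta=o$. All terms collected in $\kappa$ are then explicit sums, affine in $k$. □

*Remark 1.* Up to additive constants, $T_j$ and $C_r$ can be made equal to any convex functions that are affine between consecutive integers. It suffices to take their slopes as the values, using offsets that are multiples of fixed rational vectors. Then $Z$ is proportional to the largest absolute slope, and we may take $n=\Theta(R)$. We absorb the additive constants into $\kappa$.

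## 4 Flat schemes

We now look for schemes in which the quadratic parts of $T_j$ and $C_r$ can cancel.

**Definition 4.** *A scheme is $d$-flat if there are positive rationals $\tau_1,\dots,\tau_m,\mu_1,\mu_2$ and a rational $\rho$ such that*
$$Q(w)=\sum_j\tau_jw_j^2-\mu_1(a\cdot w)^2-\mu_2(b\cdot w)^2-\rho\Big(\sum_jw_j\Big)^2$$
*is positive semidefinite with a kernel of dimension $d$.*

For the Manhattan norm take
$$\ell_0=-x-y,\quad \ell_1=x+y,\quad \ell_2=x-y,\quad \ell_3=-x+y,\quad e_1=2x,\quad e_2=2y.$$
With $k=w_1+w_2+w_3$ we have $a\cdot w=k/2-w_3$ and $b\cdot w=k/2-w_2$. It follows that $2(a\cdot w)^2+2(b\cdot w)^2=w_1^2+(w_2-w_3)^2$. Hence, for every integer $\theta\ge1$,
$$w_1^2+(1+\theta)w_2^2+\Big(1+\frac1\theta\Big)w_3^2-2(a\cdot w)^2-2(b\cdot w)^2=\frac{(\theta w_2+w_3)^2}{\theta}.\tag{7}$$
So this scheme is 2-flat.

Call a scheme *orthogonal* if $a$, $b$ and $\mathbf 1=(1,\dots,1)$ are nonzero and pairwise orthogonal. In this case we choose
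$$\tau_j=1,\qquad \mu_1=\frac1{a\cdot a},\qquad \mu_2=\frac1{b\cdot b},\qquad \rho=\frac1m.\tag{8}$$
Then $Q(w)$ is the squared Euclidean distance of $w$ from the span of $\mathbf 1,a,b$. So an orthogonal scheme is 3-flat, and its kernel consists of the vectors
$$w_j=g+\ell_j(\gamma),\qquad g\in\mathbb R,\ \gamma\in\mathbb R^2.\tag{9}$$

**Lemma 2.** *Every rational polygonal norm with $|\mathcal L|>4$ has an orthogonal scheme.*

*Proof.* As in the construction of an Auerbach basis, choose $f_1,f_2\in\mathcal L$ maximizing $|\det(f_1,f_2)|$. In the basis $f_1,f_2$, all elements of $\mathcal L$ have coordinates in $[-1,1]$. Hence the edge vectors of the polygon along the arc from $f_1$ to $f_2$ have the form $-pf_1+qf_2$ with $p,q\ge0$. Those along the arc from $f_2$ to $-f_1$ have the form $-p'f_1-q'f_2$ with $p',q'\ge0$.

If one of the two arcs has only edges parallel to $f_1$ or $f_2$, it has an edge of each kind, and we take these as $e_1,e_2$. Otherwise we take $e_1$ on the first arc with $pq>0$ and $e_2$ on the second with $p'q'>0$. They are independent, and $p'q'e_1^2+pq\,e_2^2$ has no term in $f_1f_2$. In both cases, after scaling,
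$$\sigma_1e_1^2+\sigma_2e_2^2=m_1f_1^2+m_2f_2^2$$
for some positive rationals $\sigma_1,\sigma_2$ and positive integers $m_1,m_2$.

Let the list $\ell_1,\dots,\ell_m$ contain $m_1$ copies of each of $\pm f_1$ and $m_2$ copies of each of $\pm f_2$. Since $|\mathcal L|>4$, another form is available as $\ell_0$. From $\sum_j\ell_j=0$ we get $a\cdot\mathbf 1=b\cdot\mathbf 1=0$. From $\sum_j\ell_j^2=2\sigma_1e_1^2+2\sigma_2e_2^2$ we get $a\cdot b=0$ and $a,b\neq0$. □

## 5 Enumerative algorithms

A flat scheme yields many tied solutions. We show that the ties survive a perturbation that removes every degeneracy visible on $s$ points.

**Theorem 1 (Enumeration Lower Bound).** *Fix a rational polygonal norm and $s\ge2$. Every enumerative algorithm of arity $s$ has cost $\Omega(n^2)$. If the unit ball is not a parallelogram, it has cost $\Omega(n^3)$.*

*Proof.* By Section 4 it suffices to prove the bound $\Omega(n^d)$ from a $d$-flat scheme. Fix an even integer $G>s$. Take $R=\Theta(n)$ divisible by $G$, and add far points to reach exactly $n$ points.

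*Many ties.* Let $\Delta(z)$ be the distance of $z$ from $G\mathbb Z$. Let $T_j$ be the piecewise linear interpolation of $\tau_jz^2$ at the multiples of $G$, and let
$$C_r(z)=\mu_r\big(z^2-\Delta(z)^2\big)+\eta\,\Delta(z).$$
The function $z^2-\Delta(z)^2=\max_{i\in G\mathbb Z}(2iz-i^2)$ is convex, with corners at $G/2+G\mathbb Z$. So for small $\eta>0$ all the $T_j$ and $C_r$ are convex, are affine between integers, and have a corner at every multiple of $G$. We realize them by Remark 1, with $Z$ larger than the norm of every offset.

Put $k=\sum_jw_j$. For $\eta=0$, the difference $\Psi(w)-\rho k^2$ is $Q(w)$ plus nonnegative terms. It vanishes exactly on
$$\mathcal Z=\{w\in\ker Q\cap[-R,R]^m:\ w_1,\dots,w_m,\ a\cdot w,\ b\cdot w\in G\mathbb Z\}.$$
There are finitely many $w$, so for small $\eta>0$ the difference is still zero on $\mathcal Z$ and positive elsewhere. Since $\ker Q$ is a rational subspace of dimension $d$, we have $|\mathcal Z|=\Omega(R^d)$.

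*A generic instance with the same ties.* Each near point supplies the slope of some $T_j$ or $C_r$ on a unit interval. Call a *block* a set of $G$ points that supply the slopes of one function between two consecutive multiples of $G$. Let $V$ be the linear space of displacements of the $n$ points whose vector sum on each block is zero.

Because of the corners, a small displacement does not carry any value across a multiple of $G$ in the sorted order. So a small displacement in $V$ changes each $T_j$ and each $C_r$ by a constant on $G\mathbb Z$. Hence every $w\in\mathcal Z$ still minimizes $\Psi$ among the vectors with the same sum.

Each block has more than $s$ points, so $V$ can displace any $s$ points arbitrarily. A nonzero polynomial in the coordinates of $s$ points therefore does not vanish identically on the displaced configurations. The decision tree is finite, so some small displacement in $V$ gives a set $X$ of distinct points at which no nonzero test polynomial vanishes. All inputs in a neighbourhood of $X$ reach the same leaf.

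*Breaking the ties.* Fix $w^*\in\mathcal Z$. In each group $j$ of $X$, lower the $R+w_j^*$ smallest values by a tiny $\zeta>0$. This lowers $\Psi(w)$ by
$$\zeta\sum_j\big(R+\min(w_j,w_j^*)\big).$$
Among the vectors with the same sum as $w^*$, this amount is largest only at $w^*$. So $w^*$ becomes the unique minimizer. The $R+w_j^*$ smallest values in group $j$ are strictly below the others, so by Lemma 1 the corresponding bipartition is the only optimal one of its size.

For small $\zeta$ the leaf is unchanged. Its list therefore contains a different bipartition for every $w^*\in\mathcal Z$. □

The quadratic bound cannot be raised. The proof starts from the separating curves of [5] and uses the fact that a corner of the curve almost determines the cluster size.

**Theorem 2.** *If the unit ball is a parallelogram, there is an enumerative algorithm of arity 3 and cost $O(n^2)$.*

*Proof.* We may assume $\ell_1$-norm. Suppose first that the input $X$ is generic, in the following sense: each of $x,y,x+y,x-y$ is injective on $X$, and no nonzero difference of abscissae equals a difference of ordinates.

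We put in the list one bipartition of each size, and all $O(n^2)$ bipartitions having a cluster of at most two points. We then apply the construction below to the images of $X$ under the eight symmetries of the square.

Consider an optimal solution with cluster sizes $k$ and $n-k$, both at least 3. Choose centroids $\alpha,\beta$ whose abscissae and ordinates are abscissae and ordinates of input points. After reflections, $\alpha_1\le\beta_1$ and $\alpha_2\le\beta_2$. Up to an additive constant, $\|p-\alpha\|_1-\|p-\beta\|_1$ equals $2\varphi(p)$, where
$$\varphi(x,y)=\min(\max(x,\alpha_1),\beta_1)+\min(\max(y,\alpha_2),\beta_2).$$
Choose $g\in\varphi(X)$ such that the subsets $X_<=\{\varphi<g\}$ and $X_\le=\{\varphi\le g\}$ of $X$ satisfy $|X_<|\le k\le|X_\le|$. Every $k$-set $A$ with $X_<\subseteq A\subseteq X_\le$ is a best assignment to the centres $\alpha,\beta$. It thus gives an optimal solution, and $\alpha$ is a centroid of $A$.

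If $\beta_1+\alpha_2=\alpha_1+\beta_2$, genericity gives $\alpha=\beta$, and every bipartition of this size is optimal. Otherwise $g$ differs from one of these two numbers. We may exchange the axes, and we may exchange the clusters while replacing $p$ by $-p$. In this way we can assume $g<\beta_1+\alpha_2$.

Put $x^*=g-\alpha_2\in[\alpha_1,\beta_1)$. All points of $X_\le$ have $x\le x^*$. Since $\alpha_1$ is a median of $k\ge3$ distinct abscissae, it follows that $x^*>\alpha_1$. Define
$$D=\{p\in X:x<x^*,\ x+y<g\},\qquad E=\{p\in X:x=x^*\text{ or }x+y=g\},$$
and let $q$ be the number of points with $x<x^*$ and $y<\alpha_2$. Note that $|E|\le2$. The set $A$ has $q$ or $q+1$ points below its median ordinate $\alpha_2$. Hence
$$2q\le k\le2q+4.$$

Now consider the sets $D\cap\{y<z\}$ and $D\cup\{x<z\}$, for $z\in\mathbb R$, restricted to $X\setminus E$. They form a chain with exactly one member of each cardinality. From the formula for $\varphi$,
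$$X_<=\begin{cases}D\cap\{y<g-\alpha_1\}&\text{if }g\le\alpha_1+\beta_2,\\ D\cup\{x<g-\beta_2\}&\text{otherwise.}\end{cases}$$
Likewise, outside $E$ the set $X_\le$ coincides with $D\cap\{y\le g-\alpha_1\}$ if $g<\alpha_1+\beta_2$, and with $D\cup\{x\le g-\beta_2\}$ otherwise. So $X_<\setminus E$ and $X_\le\setminus E$ both belong to the chain. Passing from $X_<$ to $X_\le$ one point at a time, we find an admissible $A$ that is the union of a member of the chain and a subset of $E$. Given $D,E,q$, there are at most $5\cdot4$ such sets.

The data $D,E,q$ depend only on the face containing $(x^*,\alpha_2)$ in the arrangement of the $3n$ lines $x=x_i$, $y=y_i$ and $x+y=x_i+y_i$. There are $O(n^2)$ faces, and we list the candidates of each. By Helly's theorem, a sign vector belongs to a face exactly when any three of its conditions are compatible. So the list is determined by linear tests on three points.

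For an arbitrary input $X$, fix a tuple $Y$ of $n$ points with algebraically independent coordinates. For all small $\zeta>0$ the input $X+\zeta Y$ is generic. The outcomes of its tests do not depend on $\zeta$ and are determined by the outcomes on $X$. By continuity of the weights, its list is also valid for $X$. □

## 6 Unrestricted algorithms

Here we use the tied solutions as the search space of another problem.

In both reductions the far offsets are zero. All coordinates and all relevant weights are rationals with bounded denominators and polynomial magnitude, so after scaling they are integers. To obtain distinct points, multiply by $n^3$ and add $(i,0)$ to the $i$-th point. The added vectors change every weight by $O(n^2)$, so the original weights are recovered by rounding. We may therefore work with multisets.

We begin with the Manhattan norm.

**Theorem 3.** *Suppose the full problem under $\ell_1$-norm can be solved in $O(n^\omega)$ time, for some constant $\omega\ge1$. Fix an integer $\theta\ge1$. Given tables $f_1,f_2,f_3$ of nonnegative integers bounded by $N^{O(1)}$, all the values*
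$$\min_{|j|\le N}\big(f_1(j)+f_2(i-j)+f_3(i+\theta j)\big),\qquad |i|\le N,$$
*can then be computed in $O(N^\omega)$ time. In particular, $(\min,+)$-convolution of length $N$ with polynomially bounded integers takes $O(N^\omega)$ time. Detecting a nontrivial 4-term progression in a subset of $\{0,\dots,N\}$ takes $O(N^\omega\log N)$ time.*

*Proof.* Let $U$ bound the entries. Extend $f_1$ by $3U+1$ and $f_2,f_3$ by 0, and put $\Lambda=\theta(3U+1)$. In the Manhattan scheme prescribe, at the integers,
$$T_1(z)=\Lambda z^2,\quad T_2(z)=\Lambda(1+\theta)z^2+f_1(z),\quad T_3(z)=\Lambda(1+1/\theta)z^2,$$
$$C_1(z)=2\Lambda z^2-f_3(z),\qquad C_2(z)=2\Lambda z^2-f_2(z).$$
All second differences are positive, so Remark 1 applies. For $k=2i$, identity (7) gives
$$\Psi(w)=(3U+1)(\theta w_2+w_3)^2+f_1(w_2)+f_2(i-w_2)+f_3(i-w_3).$$
This is at most $3U$ exactly when $w=(2i+(\theta-1)j,\ j,\ -\theta j)$ with $|j|\le N$. Choose $R=O(N)$ so that all these vectors are in range. Lemma 1 then yields the required minima.

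Taking $f_3=0$ gives $(\min,+)$-convolution. For progressions take $\theta=3$. The 4-term progressions are exactly the sequences
$$\frac{i+3j}{2},\qquad j,\qquad \frac{j-i}{2},\qquad -i.$$
Tables with entries 0 and 1 test whether the first three terms belong to the set, and the fourth is tested on the output. To exclude constant progressions, we make one call for each bit position, requiring that bit to be 0 in the second term and 1 in the fourth. □

The progression problem was proposed as a source of hardness in [10]. The best published bound we know for it is $O(N^{1.9202})$, obtained through fast matrix multiplication [7]. An exponent below $1.92$ for the problem of [5] would improve on it.

For norms close to $\ell_1$, the kernel (9) will be the space of polynomials of degree at most 2. We first encode hypercliques by such polynomials.

**Lemma 3 (Parabola Lemma).** *For every $h\ge2$ and $\delta>0$ there are constants $t\ge2h$ and $K$ with the following property. From an instance of $(t,h)$-Hyperclique one can compute an integer $U=O(N^{(1+\delta)t/3})$ and sets $S_0,\dots,S_K\subseteq\{0,\dots,U\}$, in time $U\log^{O(1)}U$, such that:*

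1. *if there is a hyperclique, some polynomial $P$ of degree at most 2 with coefficients in $\{0,\dots,U\}$ satisfies $P(\lambda)\in S_\lambda$ for $\lambda=0,\dots,K$;*
2. *if some real polynomial of degree at most 2 satisfies these memberships, there is a hyperclique.*

*Proof.* Let $\Pi$ be a product of $2h$ distinct odd primes. Call an integer *live* if it is coprime to $\Pi$, and let $\phi$ be the number of live residues modulo $\Pi$. Let $q$ be an integer and $B=200q$. Choose the primes and $q$ so large that
$$\frac{\Pi}{\phi}\cdot\frac{\log B}{\log q}\le1+\delta.$$
Put $t=3\phi$, $K=B^\Pi$, $L=\lceil\log_qN\rceil$ and $U=3K^2B^{L\Pi}$. Then $U$ has the stated order.

Index the parts by the pairs $(r,p)$, with $r\in\{0,1,2\}$ and $p\in\{0,\dots,\Pi-1\}$ live. After adding isolated vertices, identify each part with $\{0,\dots,q-1\}^L$.

Say that a shift $\sigma\in\{1,\dots,\Pi\}$ *exposes* the part $(r,p)$ if, for both $r'\ne r$, the integer $p+(r-r')\sigma$ is not live. Any $h$ parts are exposed by a common shift. To see this, assign to each of the $2h$ conditions its own prime factor of $\Pi$, and require $p+(r-r')\sigma$ to vanish modulo that prime. Since $r-r'\in\{\pm1,\pm2\}$ is invertible modulo an odd prime, the Chinese remainder theorem gives $\sigma$.

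Let $S_0=S_1=S_2$ consist of the numbers $\sum_{0\le i<L\Pi}d_iB^i$ with integer digits $0\le d_i<7q$, where $d_i=0$ unless $i$ is live. Suppose that a real polynomial $P(\lambda)=c_0+c_1\lambda+c_2\lambda^2$ takes values in this set at $0,1,2$. We have
$$2c_0=2P(0),\quad 2c_1=-3P(0)+4P(1)-P(2),\quad 2c_2=P(0)-2P(1)+P(2).$$
Hence $2c_r=\sum_id_{r,i}B^i$ with integers $|d_{r,i}|<28q$, which vanish unless $i$ is live and $0\le i<L\Pi$. We say that $P$ *selects* in part $(r,p)$ the vertex whose $i$-th symbol is $\lfloor d_{r,p+i\Pi}/2\rfloor\bmod q$, for $0\le i<L$.

For each shift $\sigma$,
$$2P(B^\sigma)=\sum_i\big(d_{0,i}+d_{1,i-\sigma}+d_{2,i-2\sigma}\big)B^i.$$
These coefficients have absolute value below $84q<B/2$. They are thus the digits of the unique base-$B$ expansion of $2P(B^\sigma)$ with digits in $[-B/2,B/2)$. If $\sigma$ exposes $(r,p)$, the digit in position $p+i\Pi+r\sigma$ is exactly $d_{r,p+i\Pi}$. So the vertices selected in all exposed parts can be read from the single number $P(B^\sigma)$.

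Let $S_{B^\sigma}$ consist of the integers in $\{0,\dots,U\}$ for which any $h$ of the vertices read in this way form an edge. Let all remaining $S_\lambda$ equal $\{0,\dots,U\}$. Each membership is decided in polylogarithmic time.

If $P$ satisfies all memberships, then any $h$ selected vertices form an edge, because some shift exposes their parts together. This proves (2).

Conversely, given a hyperclique, write the $i$-th symbol of its vertex in part $(r,p)$ as the base-$B$ digit of $c_r$ in position $p+i\Pi$. Let all other digits be zero. Then $P(0),P(1),P(2)\in S_0$, the polynomial $P$ selects the hyperclique, and $0\le P(\lambda)\le U$ for $0\le\lambda\le K$. This proves (1). □

We can now prove the cubic bound.

**Theorem 4 (Main Reduction).** *Let $\eta>0$ and $0<\varepsilon\le1$. Suppose that, for every rational polygonal norm with*
$$\|z\|_1\le\|z\|\le(1+\eta)\|z\|_1,$$
*the full problem can be solved in $O(n^{3-\varepsilon})$ time. The algorithm and the constant may depend on the norm. Then, for every $h\ge2$ and all sufficiently large $t$, $(t,h)$-Hyperclique can be solved in $O(N^{(1-\varepsilon/5)t})$ time.*

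*The same conclusion holds if, for each such norm, the optimal weight for one given size can be computed in $O(n^{2-\varepsilon})$ time.*

*Proof.* The second statement follows from the first by trying all sizes. Choose $\delta>0$ with $(1+\delta)(1-\varepsilon/3)\le1-\varepsilon/4$. Let $t_0$ and $K$ be the constants of Lemma 3.

*The norm.* Take an integer $M>\max\{(K+1)^2,(K+1)/\eta\}$ and define
$$\|(x,y)\|=\max_{\lambda=0,\dots,K+1}\left[\Big(1+\frac{\lambda}{M}\Big)|x|+\Big(1-\frac{\lambda^2}{M}\Big)|y|\right].$$
This norm lies between $\|\cdot\|_1$ and $(1+\eta)\|\cdot\|_1$. The form with index $\lambda$ and positive signs is the only maximizer at $(4\lambda+1,2)$. By symmetry, all $4(K+2)$ forms belong to $\mathcal L$.

The two maximizers at $(0,1)$ give an edge form $e_1$ proportional to $x$. The two maximizers at $(1,0)$ give an edge form $e_2$ proportional to $y$. Let $\ell_1,\dots,\ell_m$ be all forms with $\lambda\le K$, and let $\ell_0$ be one with $\lambda=K+1$. All four sign patterns occur for each $\lambda\le K$, so the scheme is orthogonal.

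Let $j(\lambda)$ be the position of the form with index $\lambda$ and positive signs. For a kernel vector (9),
$$w_{j(\lambda)}=(g+\gamma_1+\gamma_2)+\frac{\gamma_1}{M}\lambda-\frac{\gamma_2}{M}\lambda^2.\tag{10}$$

*The instance.* Let $G$ be twice a common denominator of all $a_j,b_j$, and let $\Delta(z)$ now be the distance of $z$ from $2\mathbb Z$. With $\mu_1,\mu_2$ as in (8), prescribe
$$C_r(z)=\mu_r\big(z^2-\Delta(z)^2\big),\qquad T_j(i)=i^2+\pi_j(i)\quad(i\in\mathbb Z).$$
Here $\pi_{j(\lambda)}(i)=1$ if $i/G\notin S_\lambda$, and $\pi_j(i)=0$ in all other cases. These functions are convex, and the $C_r$ have integer corners, so Remark 1 applies. For $k=\sum_jw_j$,
$$\Psi(w)-\frac{k^2}{m}=Q(w)+\mu_1\Delta(a\cdot w)^2+\mu_2\Delta(b\cdot w)^2+\sum_j\pi_j(w_j).\tag{11}$$
Every term on the right is nonnegative.

*Correctness.* Suppose (11) vanishes at some $w$. Then $w\in\ker Q$, so by (10) the map $\lambda\mapsto w_{j(\lambda)}/G$ is a polynomial of degree at most 2. Its values lie in the sets $S_\lambda$, so a hyperclique exists.

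Conversely, suppose a hyperclique exists, and let $c_0+c_1\lambda+c_2\lambda^2$ be the polynomial given by Lemma 3. Put $\gamma=(Mc_1,-Mc_2)$, $g=c_0-\gamma_1-\gamma_2$ and $w_j=G\,(g+\ell_j(\gamma))$. Every $w_j$ is a multiple of $G$ of magnitude $O(U)$, so $a\cdot w$ and $b\cdot w$ are even integers. By (10), all terms of (11) vanish.

We can thus take $R=O(U)$ and $n=O(U)$. By Lemma 1, a hyperclique exists if and only if
$$W[4R'+mR+k]=\kappa(k)+k^2/m\quad\text{for some }|k|\le mR.$$
This decides $(t_0,h)$-Hyperclique in time $O(U^{3-\varepsilon})=O(N^{(1-\varepsilon/4)t_0})$.

*Larger cliques.* For $t>t_0$, try all choices of vertices in $t\bmod t_0$ of the parts. Merge the other parts into $t_0$ parts whose vertices are $\lfloor t/t_0\rfloor$-tuples. Let $h$ tuples from different parts form an edge when their union with the fixed vertices is a clique. Since $h\le t_0/2$, building this table takes less time than the bound for solving the instance. The total time is $O(N^{(1-\varepsilon/4)t+t_0})$, which is $O(N^{(1-\varepsilon/5)t})$ for $t\ge20t_0/\varepsilon$. □

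*Remark 2.* The exponent 3 is attained on the multisets built in this proof, in which at least $5n/6$ points coincide with $o$. In such a multiset the copies of $o$ are a majority of the larger cluster, so $o$ is its centroid. The other centroid can be chosen among the $O(n^2)$ vertices of the arrangement of lines through the input points parallel to the vertex directions of the unit ball, since its objective is affine on each cell. For each such vertex $\alpha$, sorting the numbers $\|p-\alpha\|-\|p-o\|$ handles all sizes. The total time is $O(n^3\log n)$ for every polygonal norm.

## 7 Conclusions

For enumerative algorithms under $\ell_1$-norm, the $O(n^3)$ candidates of [5] can be reduced to $\Theta(n^2)$ and no further. Under every rational polygonal norm that is not a linear image of $\ell_1$, cubically many candidates are unavoidable. These bounds are unconditional. They do not cover algorithms that use the weights already computed to decide which candidates to examine next.

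For those algorithms we have proved reductions only. The norm in Theorem 4 depends on $h$ and $\varepsilon$, so the theorem concerns an exponent common to a neighbourhood of $\ell_1$ and gives no cubic bound for one fixed norm. Two questions remain open here. One is the exact time exponent of the full problem under $\ell_1$-norm. The other is whether nearly cubic time suffices for every polygonal norm on all inputs; trying all pairs of centres, as in Remark 2, takes $O(n^5\log n)$ time.
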